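# AdaFed Revisited: Fair Common Descent via Row Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), an update that helps the average client may harm some of the others. The AdaFed method of Hamidi & Yang (2024) addresses this with a direction along which every local loss decreases, and larger losses decrease faster. We give a short proof of this guarantee. The orthogonalization in AdaFed is a row reduction of a linear system that prescribes the rates of decrease, and the reduced system can be solved by inspection. This removes both computations of the original argument: a Lagrangian minimization and a term-by-term expansion of the directional derivatives. It also yields a valid direction in the degenerate cases where AdaFed divides by zero.

## 1 Introduction

In FL, a server trains one model by combining updates that clients compute on their own data. The standard rule, FedAvg (McMahan et al., 2017), averages these updates. When the data are heterogeneous, the average can point uphill for some clients, and the resulting model may serve them poorly.

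One remedy is to regard the local losses as separate objectives and look for a direction that decreases all of them (Hu et al., 2022). Hamidi & Yang (2024) further ask that clients with larger losses improve faster. Their method, AdaFed, orthogonalizes the gradients with a loss-dependent scaling and takes the shortest vector in the convex hull of the results. Their main theorem (Theorem 4.1) states that this vector meets both requirements.

In this work, we show that the theorem becomes immediate once the scaling factors are recognized as right-hand sides of linear equations. Our contributions are the following:

- We prove the main theorem by row reduction, with the exact value of every directional derivative and the optimality of the AdaFed weights.
- We extend the direction to all linearly independent gradients, and show that it does not depend on the order of the clients.
- We recover the step-size bound of AdaFed in one line. Its three convergence theorems are separate claims that do not hold as stated. We give counterexamples, and a convergence bound under modified hypotheses.

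## 2 Related Works

Fairness in FL has been pursued through worst-case objectives (Mohri et al., 2019), reweighted losses (Li et al., 2020), and common descent directions (Hu et al., 2022). AdaFed belongs to the last group, which builds on the multiple-gradient descent algorithm, or MGDA (Désidéri, 2012a).

Several methods define their direction by prescribing its inner products with the gradients. Examples are IMTL-G (Liu et al., 2021), ConFIG (Liu et al., 2025), and CRAFT (Wang et al., 2026). Kurin et al. (2022) interpret IMTL-G through the affine hull of the normalized gradients. Solving a linear system by orthogonalizing its rows is classical (Huang, 1975; Arora, 1976). We borrow these ideas, and our observation is that AdaFed carries out this classical procedure.

The closest earlier work is MGDA-II (Désidéri, 2012b; 2014), which introduced a specially normalized Gram–Schmidt process for computing a common descent direction. As we recall it, MGDA-II is the construction below with general scale factors. Its analysis finds the weights by a Lagrange multiplier and then expands each gradient in the orthogonal basis. We therefore credit the identity for the directional derivatives to Désidéri as well as to Hamidi & Yang. The same two computations reappear in the later analysis of DQN-Fed (Hamidi & Ye, 2025).

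## 3 Notation and Preliminaries

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$ and use the Euclidean inner product and norm. Client $k\in[K]$ has a differentiable loss $f_k$. For a fixed $\gamma>0$ and the current model $\theta$, put
$$
g_k=\nabla f_k(\theta),\qquad s_k=|f_k(\theta)|^\gamma .
$$

### 3.2 Preliminaries and Definitions

The server moves along $-d$, where $d$ should meet two requirements:

- *Condition (I):* $g_k\cdot d>0$ for every $k$.
- *Condition (II):* $g_k\cdot d>g_j\cdot d$ whenever $|f_k(\theta)|>|f_j(\theta)|$.

AdaFed assumes that the gradients are linearly independent and builds $d$ in two phases.

• **Phase 1, orthogonalization.** For $k=1,\dots,K$, set
$$
\tilde g_k=\frac{g_k-\sum_{i<k}c_{ki}\,\tilde g_i}{s_k-\sum_{i<k}c_{ki}},
\qquad c_{ki}=\frac{g_k\cdot\tilde g_i}{\|\tilde g_i\|^2}. \tag{1}
$$
The numerator is the component of $g_k$ orthogonal to the preceding gradients, so the $\tilde g_k$ are nonzero and mutually orthogonal.

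• **Phase 2, weighting.** Set
$$
Z=\sum_{k=1}^K\frac1{\|\tilde g_k\|^2},\qquad
\lambda_k^*=\frac{1}{Z\|\tilde g_k\|^2},\qquad
d=\sum_{k=1}^K\lambda_k^*\tilde g_k . \tag{2}
$$
The weights are positive and sum to one, so $d$ lies in the convex hull $\tilde{\mathcal G}$ of the $\tilde g_k$. Hamidi & Yang obtain these weights by minimizing the norm over $\tilde{\mathcal G}$. We do not assume this minimality, and prove it below.

The original theorem tacitly needs nonzero losses for its strict inequalities, and nonzero denominators in (1) for $d$ to be defined. We make the same assumptions, and remove the second in Remark 4.2.

## 4 Motivation and Methodology

We explain the idea in Section 4.1 and give the proof in Section 4.2.

### 4.1 Motivation

Any solution $x$ of the equations $g_k\cdot x=s_k$ satisfies both conditions. Now compare the numerator and denominator of (1). The numerator subtracts $c_{ki}$ copies of $\tilde g_i$ from $g_k$, and the denominator subtracts $c_{ki}$ copies of $1$ from $s_k$. They are the two sides of one equation.

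### 4.2 Methodology

**Theorem 4.1** (Hamidi & Yang, 2024, Theorem 4.1)**.** *For every $k\in[K]$,*
$$
g_k\cdot d=\frac{|f_k(\theta)|^\gamma}{Z}>0. \tag{3}
$$
*In particular, Conditions (I) and (II) hold. Moreover, $d$ is the shortest vector in $\tilde{\mathcal G}$, and $\|d\|^2=1/Z$.*

*Proof.* Phase 1 row-reduces the first of the following systems to the second:
$$
\text{(A)}\quad g_k\cdot x=s_k\ \ (k\in[K]),
\qquad\qquad
\text{(B)}\quad \tilde g_k\cdot x=1\ \ (k\in[K]).
$$
Indeed, step $k$ of (1) subtracts from equation $k$ the multiple $c_{ki}$ of each already reduced equation $i<k$, and then divides by the right-hand side. By orthogonality, $Zd=\sum_i\tilde g_i/\|\tilde g_i\|^2$ solves (B). Hence it solves (A), which is (3).

For the last assertion, (B) places $\tilde{\mathcal G}$ in the hyperplane $\{v: v\cdot d=1/Z\}$. The vector $d\in\tilde{\mathcal G}$ lies in this hyperplane and is normal to it. It is therefore the unique shortest vector there, and $d\cdot d=1/Z$. ∎

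**Remark 4.2.** Linear independence does not prevent a zero denominator in (1): take $g_1=(1,0)$, $g_2=(1,1)$, and $s_1=s_2=1$. Our argument handles this case by omitting the divisions. Ordinary Gram–Schmidt reduces (A) to equations $r_k\cdot x=b_k$ with nonzero orthogonal rows $r_k$. These are solved by
$$
w=\sum_{k=1}^K \frac{b_k\,r_k}{\|r_k\|^2},
$$
which is nonzero because $g_1\cdot w=s_1>0$. The vector $d=w/\|w\|^2$ then satisfies $g_k\cdot d=s_k\|d\|^2>0$ for every $k$.

System (A) has only one solution in the span of the gradients, since the difference of two such solutions is orthogonal to that span. Thus $w$ does not depend on the order of the clients. Whenever (1) is defined, $w$ is the solution found in the proof above and $\|w\|^2=Z$, so the two definitions of $d$ agree.

## 5 The AdaFed Update

Let $d_t$ be the direction computed from the exact losses and gradients at $\theta_t$. The server sets $\theta_{t+1}=\theta_t-\eta_td_t$. Theorem 4.1 gives $g_k\cdot d=s_k\|d\|^2$, which at once yields the step-size range of Hamidi & Yang (2024, Theorem 5.1).

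**Theorem 5.1.** *Suppose each $f_k$ has an $L$-Lipschitz gradient. If $0\le\eta\le\frac2L\min_k s_k$, then $f_k(\theta-\eta d)\le f_k(\theta)$ for all $k$. The inequalities are strict when $\eta$ is in the interior of this interval.*

*Proof.* The quadratic upper bound for smooth functions gives
$$
f_k(\theta-\eta d)\le f_k(\theta)-\eta\,g_k\cdot d+\tfrac{L\eta^2}{2}\|d\|^2
=f_k(\theta)-\eta\Big(s_k-\tfrac{L\eta}{2}\Big)\|d\|^2. \tag{4}
$$
∎

### 5.1 Convergence results

The original convergence theorems impose no lower bound on the factor $s_k$ in (4). Appendix A shows that they fail as stated, so we do not claim to reprove them. With such a lower bound, the standard telescoping argument applies (compare the alignment condition of Hu et al., 2026). We allow an error $\xi_t$ in the direction, which may come from sampling or from local epochs.

**Theorem 5.2.** *Let $\theta_0$ be fixed and $\theta_{t+1}=\theta_t-\eta_t(d_t+\xi_t)$, where every $d_t$ is defined and $\varepsilon_t=\mathbb E\|\xi_t\|<\infty$. Suppose that one of the losses, $f$, is nonnegative and $l$-Lipschitz, has an $L$-Lipschitz gradient, and satisfies $f^\gamma\ge m>0$. For deterministic step sizes $0<\eta_t\le m/L$,*
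$$
\min_{t\le T}\mathbb E\|d_t\|^2\le
\frac{2\big(f(\theta_0)+l\sum_{t\le T}\eta_t\varepsilon_t\big)}{m\sum_{t\le T}\eta_t}.
$$

*Proof.* By Lipschitz continuity and (4),
$$
f(\theta_{t+1})\le f(\theta_t-\eta_td_t)+l\eta_t\|\xi_t\|
\le f(\theta_t)-\tfrac m2\eta_t\|d_t\|^2+l\eta_t\|\xi_t\| .
$$
Sum over $t\le T$, use $f\ge0$, and take expectations. ∎

The bound tends to zero if $\sum_t\eta_t=\infty$ and either $\sum_t\eta_t\varepsilon_t<\infty$ or $\varepsilon_t\to0$. It controls $d_t$ only, and does not assert convergence to a Pareto-stationary point.

## 6 Comparison with Earlier Proofs

The earlier arguments work with the weights. They form a Lagrangian, solve for the multiplier, and check the discarded sign constraints. They then expand $g_k\cdot d$ in the orthogonal basis, substitute the stationarity equations, and cancel two sums of projection coefficients.

Our proof evaluates one inner product, $\tilde g_k\cdot Zd=1$. Row equivalence turns it into the fairness guarantee, and its reading as a hyperplane gives minimality. The cancellation in the earlier proofs expresses the fact that row operations preserve solutions, so it need not be carried out.

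The earlier proofs are already elementary, and the saving is the removal of these two computations. Since we never use the form of the positive numbers $s_k$, the same proof gives the corresponding rate identity for DQN-Fed.

## 7 Conclusion

AdaFed solves the linear system $g_k\cdot x=|f_k|^\gamma$ by row reduction and rescales the solution by a positive number. This observation proves its main theorem, explains its normalization, and shows how to define the direction when that normalization breaks down.

## Appendix A: On the Convergence of AdaFed

This appendix concerns Theorems 5.3–5.5 of Hamidi & Yang (2024), and is not used in any proof above. As in their analysis, $d_t$ denotes the direction computed from exact gradients at $\theta_t$. Both examples use $\eta_t=1/(2t+2)$, so that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

### A.1 Cases 1 and 2: smooth losses

Their Theorems 5.3 and 5.4 assert that $\min_{t\le T}\|d_t\|\to0$ for Lipschitz, smooth losses, with expected norms in the stochastic case.

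Take $K=1$, $\gamma=1/2$, and the Huber loss, which equals $\theta^2/2$ for $|\theta|\le1$ and $|\theta|-1/2$ otherwise. Here $l=L=1$, so $\eta_t\le1/(2L)$. For $0<|\theta|\le1$,
$$
d=\frac{f'(\theta)}{\sqrt{f(\theta)}}=\sqrt2\,\operatorname{sign}\theta .
$$
Start at $\theta_0=1/2$, with no sampling noise. Each step points toward the origin and has length less than one, so the iterates stay in $[-1,1]$. They also lie in $\frac12+\sqrt2\,\mathbb Q$, so they never vanish. Hence $\|d_t\|=\sqrt2$ for all $t$, contradicting their Theorem 5.3.

For their Theorem 5.4, use two local epochs with local rate $\eta=\eta_t/2\to0$. Each step is multiplied by $1-(1-\eta)^2$ or by $(1-\eta)^{-2}-1$, according to whether the loss is reported before or after local training. Both factors are rational and lie in $(0,1)$, so again $\|d_t\|=\sqrt2$. The single weight is always one, so their hypothesis on the convergence of the weights holds too.

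### A.2 Case 3: strongly convex losses

Their Theorem 5.5 asserts that, for Lipschitz and strongly convex losses, the iterates approach the Pareto-stationary set. This is the set where some convex combination of the gradients vanishes. No function is both Lipschitz and strongly convex on the whole space. We therefore read the Lipschitz hypothesis on a ball containing the iterates and this set.

Take $\gamma=1$, $\theta=(x,y)$, and
$$
f_1=\tfrac12\big((x-1)^2+y^2\big)+7,\qquad
f_2=\tfrac12\big((x+1)^2+y^2\big)+7 .
$$
The Pareto-stationary set is $[-1,1]\times\{0\}$. We show that the iterates starting at $(3,1)$ never leave
$$
R=\{(x,y):0<y\le x-2\le1\}.
$$

On $R$, the gradients $(x-1,y)$ and $(x+1,y)$ are independent, and $\|g_1\|^2\le3(x-1)$. The first denominator in (1) is $f_1>0$, and the second is
$$
x+1-\frac{14(x-1)}{\|g_1\|^2}\le4-\frac{14}3<0.
$$
Thus AdaFed is defined throughout $R$.

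System (A) has the solution $w=(x,q/y)$, where $q=(15+y^2-x^2)/2\ge3$. By Remark 4.2,
$$
d=(d_x,d_y)=\frac{(xy^2,\;qy)}{q^2+x^2y^2},
\qquad\text{so}\qquad 0<d_x\le d_y\le \frac y3 .
$$
A step with $\eta_t\le1$ therefore keeps $y$ positive, decreases $x$, and does not decrease $x-y$. The iterates remain in $R$, at distance at least one from the Pareto-stationary set.
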